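# A Tight Guarantee for a Linear Programming Approach to Multi-Resource Appointment Scheduling under Marginal Ambiguity

Claude

*Autonomous unpublished manuscript*

We consider appointments that have random no-shows and service durations, may need several resources at once, and are served in a fixed order. Only marginal information is available, either supports and means or polytopes of finitely supported distributions. Dependence across appointments is arbitrary. For every such network, we give a polynomial-sized linear program (LP) that bounds the worst-case expected cost of waiting, idleness, and overtime. The LP is exact for a single server. In general, its schedule costs no more than the optimum of the instance in which deviations from the mean are magnified by $O(\log k/\log\log k)$, where $k$ counts the appointments and resources that carry a cost. This order is best possible for the LP. When time limits are free decisions and resources are paid for their entire sessions, the same factor is an ordinary approximation ratio. In that setting, no polynomial-time algorithm has a constant ratio unless P = NP, and the bound from affine decision rules can be off by $\Omega(\sqrt k)$.

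*Key words:* appointment scheduling; no-show uncertainty; distributionally robust optimization; precedence networks; marginal distributions; approximation algorithms

## 1. Introduction

An appointment often needs more than one server. An operation, for example, cannot begin until a room, a surgeon, and an anesthetist are all free. Each of them then moves on to a different case, so delays travel through a network. A system operator has to choose arrival times for this network with little knowledge of how no-shows and service durations depend on one another.

For one server, this distributionally robust (DR) problem is well understood. Mak et al. (2015) derive tractable reformulations under marginal moment information. Jiang et al. (2017) add no-shows, obtain polynomial-sized LPs from convex hulls of the separation problem, and ask how far such integer programming approaches reach in related models. Both papers rely on the fact that the busy periods of one server partition the appointments into intervals. In a network, the intervals become trees. The dependence that hurts one appointment most may also be incompatible with the dependence that hurts another.

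In this paper, we determine how much this incompatibility can matter. We give each appointment and each resource its own worst-case distribution, which yields a small LP. We then show that a single joint distribution matches all $k$ of these worst cases, once deviations from the mean are magnified by $O(\log k/\log\log k)$. The result holds for every acyclic network and all nonnegative cost rates, and its order cannot be improved.

### 1.1. Literature Review

Denton and Gupta (2003) formulate single-server scheduling as a stochastic LP. In addition to the two papers above, DR variants use cross moments (Kong et al. 2013), Wasserstein balls (Jiang et al. 2019), or independent durations (van Eekelen et al. 2025). All of these concern one server.

For networks, Meilijson and Nádas (1979) compute the worst-case expected tardiness of *one* event from the marginals; see also Klein Haneveld (1986). Our LP is a weighted sum of their bounds, and our contribution is its analysis. Padmanabhan et al. (2022) study tail probabilities for one event. Chen et al. (2022) show that worst-case expectations of general LP values under given marginals are NP-hard to compute, and identify tractable cases. Agrawal et al. (2012) show that independence is nearly worst for monotone submodular costs. Network delay is neither submodular nor supermodular, because durations add in series and compete in parallel. We know of no earlier polylogarithmic guarantee for the total delay in arbitrary networks.

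The separation problem of our model is a single-source concave-cost flow problem (Zangwill 1968), and our LP corresponds to its multicommodity relaxation. For the special case of directed Steiner trees, that relaxation has a polynomial integrality gap (Zosin and Khuller 2002, Li and Laekhanukit 2022). Our guarantee is compatible with this gap because it measures error through the size of the uncertainty. Ghuge and Nagarajan (2020) obtain a ratio of the same order as ours for submodular tree orienteering, in quasi-polynomial time.

We borrow several devices. One step of the upper bound merges flow behind a random representative, as in Meyerson et al. (2008). Our tight example nests the construction of Zosin and Khuller (2002). The hardness proof uses a covering gadget in the style of Feige (1998), the symmetry of 3-colorings as in Feige et al. (2002), and a tree composition as in Halperin and Krauthgamer (2003).

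### 1.2. Contributions of the Paper

1. We prove that a polynomial-sized LP solves the DR model on any network up to a magnification of the uncertainty by $O(\log k/\log\log k)$. We give conditions under which this is an approximation ratio for the cost itself.
2. We extend the guarantee to supports that exclude runs of no-shows. This loses a further factor $2d+2$, provided that each appointment uses at most $d$ resources and has no-show probability at most $1/(2d+2)$.
3. We prove a matching lower bound for the LP, a polynomial lower bound for affine decision rules, and NP-hardness of every constant approximation ratio.

### 1.3. Structure of the Paper

Section 2 formulates the model. Section 3 states the LP and its guarantees, and Section 4 gives the flow inequality behind them. Section 5 presents the lower bounds, and Section 6 concludes. All proofs are in the e-companion (EC) after the references.

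**Notation:** We write $y^+=\max\{y,0\}$. The incidence vector of a path $\sigma$ is $\mathbf 1_\sigma$. A *coupling* is a joint distribution with prescribed marginals.

## 2. Formulations of DR Appointment Scheduling on Networks

### 2.1. Modeling Waiting, Idleness, and Overtime

There are $n$ appointments and $m$ resources. Resource $r$ opens at time 0 and serves a nonempty set $N_r$ of appointments in increasing order of index. Appointment $i$ has attendance indicator $q_i\in\{0,1\}$ and service duration $s_i\ge0$. It occupies its resources for $\xi_i=q_is_i$ time units. As in the server-based model of Jiang et al. (2017), a no-show keeps its place in the order and its waiting cost.

We index $N=n+m$ *events*. Event $i\le n$ is the start of appointment $i$, and event $n+r$ is the closing of resource $r$. We write $i\to v$ if event $v$ immediately follows appointment $i$ on some resource.

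A schedule $x$ consists of arrival times $x_i$ and time limits $x_{n+r}$. It belongs to a nonempty polyhedron $X\subseteq\mathbb R^N$, which may fix the time limits. The actual event times are

$$t_v(x,\xi)=\max\Big\{x_v,\ \max_{i\to v}\big(t_i(x,\xi)+\xi_i\big)\Big\}.\tag{1}$$

With nonnegative unit costs, the total cost is

$$Q(x,\xi)=\sum_{i=1}^n c^{\rm w}_i(t_i-x_i)+\sum_{r=1}^m\Big[c^{\rm o}_r(t_{n+r}-x_{n+r})+c^{\rm u}_r\Big(t_{n+r}-\sum_{i\in N_r}\xi_i\Big)\Big].$$

We use only the fact that

$$Q(x,\xi)=\sum_v a_vt_v(x,\xi)-c^{\mathsf T}x-b^{\mathsf T}\xi\qquad\text{with }a\ge0.\tag{2}$$

Form (2) also covers the appointment-dependent idleness costs of Jiang et al. (2017), whose assumption $c^{\rm u}_{i+1}-c^{\rm u}_i\le c^{\rm w}_{i+1}$ says that $a_{i+1}\ge0$. If resources are paid for their entire sessions, and not only for idle time, then $b=0$. We call this the *session-cost model*.

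Events with $a_v>0$ are *terminals*. Throughout, $k\ge2$ is an upper bound on their number.

### 2.2. Supports and Ambiguity Set

For each $i$, let $\mathcal M_i$ be a nonempty polytope of distributions of $(q_i,s_i)$ on a given finite set. The ambiguity set is

$$\mathcal F=\{\mathbb P:\ \text{the marginal of }(q_i,s_i)\text{ belongs to }\mathcal M_i\text{ for all }i\}.$$

For $K\ge2$, let $\mathcal F^{(K)}\subseteq\mathcal F$ contain the distributions under which no resource ever sees $K$ consecutive no-shows.

### 2.3. DR Model and Magnified Uncertainty

For $\lambda\ge0$, define

$$F_\lambda(x)=\max_{\mathbb P\in\mathcal F}\mathbb E_{\mathbb P}\big[Q(x,\xi^\lambda)\big],\qquad \xi^\lambda=\mathbb E_{\mathbb P}\xi+\lambda(\xi-\mathbb E_{\mathbb P}\xi).\tag{3}$$

The DR model is $\min_{x\in X}F(x)$, where $F=F_1$. The benchmark $F_\lambda$ keeps the means, cost rates, and feasible schedules, and multiplies all deviations by $\lambda$. Components of $\xi^\lambda$ can be negative, and (1)–(2) are applied to them unchanged. We define $F^{(K)}_\lambda$ in the same way from $\mathcal F^{(K)}$.

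This framework includes the mean-support set of Jiang et al. (2017), which prescribes $\mathbb Eq_i$, $\mathbb Es_i$, and $s_i\in[s_i^{\rm L},s_i^{\rm U}]$. Given $(q,s)$, replace each $s_i$ by a random endpoint of its interval with conditional mean $s_i$. This preserves $q$, $\mathbb Es$, and $\mathbb E\xi$. Since $Q$ is convex in $\xi$, it does not decrease the expectation in (3). Four support points per appointment therefore suffice.

## 3. LP Approximation of the DR Model

Give each terminal $v$ its own vector $z^v$ of planning durations. By (1),

$$t_v(x,\xi)\le t_v(x,z^v)+\sum_i(\xi_i-z_i^v)^+.\tag{4}$$

Substituting (4) into (2) leads to

$$\begin{aligned}\min_{x\in X,\,z,\,t}\quad&\sum_va_vt^v_v-c^{\mathsf T}x+\sum_{i}\max_{\mathbb P_i\in\mathcal M_i}\mathbb E_{\mathbb P_i}\Big[\sum_va_v(\xi_i-z^v_i)^+-b_i\xi_i\Big]\\ \text{s.t.}\quad&t^v_w\ge x_w\qquad\text{for all terminals }v\text{ and events }w,\\&t^v_w\ge t^v_i+z^v_i\qquad\text{for all terminals }v\text{ and all }i\to w.\end{aligned}\tag{5}$$

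After we introduce variables for the positive parts and dualize the inner maxima, (5) is an LP of polynomial size. Let $F^{\rm LP}(x)$ be its value with $x$ fixed, and let $x^{\rm LP}$ be any optimal schedule. Define

$$C(k)=\min_{B\in\{2,3,\dots\}}\max\big\{30B^2,\ 16\lceil2\log_Bk\rceil\big\}.$$

Taking $B$ of order $(\log k)^{1/3}$ gives $C(k)=O(\log k/\log\log k)$.

**Theorem 1.** *For every network, every cost of the form (2), and every schedule $x$,*

$$F(x)\le F^{\rm LP}(x)\le F_{C(k)}(x).$$

*Consequently, $F(x^{\rm LP})\le\inf_{x\in X}F_{C(k)}(x)$. For a single server, $F^{\rm LP}=F$.*

The factor does not depend on the cost rates or the marginals. In two settings it becomes an ordinary approximation ratio.

**Corollary 1.** *We have $F(x^{\rm LP})\le C(k)\inf_{x\in X}F(x)$ under either of the following conditions.*

*(a) The model is the session-cost model and $X$ is a cone, for example $X=\mathbb R^N_+$.*

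*(b) All distributions in $\mathcal F$ have the same mean $\bar\xi$. Moreover, some $x^0\in X$ satisfies $x^0_v=x^0_i+\bar\xi_i$ for all $i\to v$, $Q(x^0,\bar\xi)\ge0$, and $X-x^0$ is a cone.*

The same LP also serves the less conservative no-show supports.

**Theorem 2.** *Suppose that every appointment uses at most $d$ resources and that $\mathbb P_i(q_i=0)\le1/(2d+2)$ for all $i$ and all $\mathbb P_i\in\mathcal M_i$. Then, for all $K\ge2$ and all $x$,*

$$F^{(K)}_1(x)\le F^{\rm LP}(x)\le F^{(K)}_{(2d+2)C(k)}(x).$$

*For a single server, the factor $(2d+2)C(k)$ can be replaced by 4.*

Thus, for one server with no-show probabilities at most $1/4$, all the supports of Jiang et al. (2017) are within a magnification by 4 of one another.

## 4. A Flow Inequality for Worst-Case Couplings

### 4.1. Flow Representation

Construct an acyclic digraph with a root $0$, a node for each event, and a node $i'$ for each appointment. It has three kinds of arcs:

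- $(v,0)$ of length $x_v$, for each event $v$;
- $(v,i')$ of length 0, whenever $i\to v$;
- $(i',i)$ of length $\xi_i$, for each appointment $i$.

Let $\ell$ be the random vector of arc lengths and $\bar\ell$ its mean. Then $t_v$ is the length of a longest path from $v$ to the root. Let $Y$ be the set of nonnegative flows that send $a_v$ units from each terminal $v$ to the root. We have

$$\sum_va_vt_v=\Psi(\ell):=\max_{y\in Y}\ell^{\mathsf T}y.$$

For a finitely supported random variable $W$, let $\eta_W$ be the nonincreasing function on $(0,1)$ whose value at a uniform point is distributed as $W-\mathbb EW$. Put $I_W(p)=\int_0^p\eta_W(u)\,du$. We use the elementary identity

$$\min_z\big\{pz+\mathbb E(W-z)^+\big\}=p\,\mathbb EW+I_W(p),\qquad 0\le p\le1.\tag{6}$$

By (6), $I_W(p)$ is subadditive in $W$ and monotone in the convex order.

A *routing* $\gamma$ specifies, for each terminal $v$, the distribution of a random path $\gamma_v$ from $v$ to the root. Define

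$$p_{ve}=\mathbb P(e\in\gamma_v),\qquad f_e=\sum_va_vp_{ve},\qquad\Delta(\gamma)=\sum_e\sum_va_vI_{\ell_e}(p_{ve}).$$

Note that $f\in Y$.

**Proposition 1.** *$F^{\rm LP}(x)$ is the maximum of $\bar\ell^{\mathsf T}f+\Delta(\gamma)-c^{\mathsf T}x-b^{\mathsf T}\mathbb E\xi$ over all marginals $\mathbb P_i\in\mathcal M_i$ and all routings $\gamma$.*

The term $\Delta(\gamma)$ is what the terminals would gain if each arc were long exactly when each of them used it. The next theorem shows that one coupling recovers a $1/C(k)$ share of this gain, with no loss in the mean term.

**Theorem 3.** *Consider any acyclic digraph with a root reachable from every node, at most $k$ terminals, and finitely supported marginals for the arc lengths. Let $V(\lambda)$ be the maximum of $\mathbb E\Psi(\bar\ell+\lambda(\ell-\bar\ell))$ over all couplings. For every routing $\gamma$ and every $\lambda\ge0$,*

$$V(\lambda)\ge\bar\ell^{\mathsf T}f+\frac{\lambda}{C(k)}\Delta(\gamma).$$

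*For the digraph of a single server, $C(k)$ can be replaced by 1.*

**Corollary 2.** *Fix a schedule $x$, finitely supported marginals, and $k$ events. There is one coupling $\mathbb P$ such that each of these events $v$ satisfies $\mathbb E_{\mathbb P}\,t_v(x,\xi^{C(k)})\ge\max_{\mathbb P'}\mathbb E_{\mathbb P'}\,t_v(x,\xi)$, where $\mathbb P'$ ranges over all couplings.*

### 4.2. Rerouting around a Tree

We prove Theorem 3 by starting from an optimal coupling. In each of its scenarios, duality limits what can be gained by rerouting flow away from the longest-path tree. We construct reroutings whose gains are comparable to $\Delta(\gamma)$.

A *tree* $\tau$ selects one outgoing arc at every non-root node. Let $\tau_w$ be the tree path from $w$ to the root, and put $y^\tau=\sum_va_v\mathbf 1_{\tau_v}$. Let $r\ge0$ be arc costs that vanish on the tree.

A *plan* $\Pi$ is a finitely supported nonnegative measure on $Y$, of arbitrary total mass. Its *cost* is $\int r^{\mathsf T}y\,d\Pi$. Its *scores* on arc $e$ at threshold $t\ge0$ are

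$$\Pi_e^\pm(t)=\int\big(\pm(y_e-y^\tau_e)-t\big)^+d\Pi.$$

Finally, let $Z_e(u)=\sum_va_v\mathbf 1\{u\le p_{ve}\}$. This is the flow on $e$ when all terminals use it in perfect synchrony.

**Lemma 1.** *Let $B\ge2$ be an integer and $J=\lceil2\log_Bk\rceil$. For every such $\tau$ and $r$ and every routing, there is a plan of cost at most $8J\,r^{\mathsf T}f$ such that*

$$\Pi^\pm_e(t)\ge\int_0^1\big(\pm(Z_e(u)-y^\tau_e)-15B^2t\big)^+du$$

*for all arcs $e$, all $t\ge0$, and both signs.*

Both signs are needed. Long durations reward moving flow onto an arc together, and no-shows reward moving it off together.

## 5. Limits of Approximation

The three results below use the session-cost model with $X=\mathbb R^N_+$. Durations are deterministic and equal to 0 or 1, and attendance probabilities are known. In this setting, $\inf F_\lambda\le\lambda\inf F$ for $\lambda\ge1$ (see EC.3). Each lower bound on a cost ratio is therefore also a lower bound on the required magnification.

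**Theorem 4.** *For every integer $R\ge2$, there is an instance with $k=2^{2R+1}$ terminals in which every optimal LP schedule satisfies*

$$F(x^{\rm LP})\ge kR/2,\qquad\text{whereas}\qquad\min_{x\in X}F(x)\le k(2\log_2R+4).$$

*Hence the order $\log k/\log\log k$ in Theorem 1 and Corollary 1(a) is best possible.*

These instances have many more appointments than terminals, so the tightness is in terms of $k$.

A standard alternative to (5) uses decision rules (see, e.g., Bertsimas et al. 2019). An *affine rule* replaces each $t_v$ by an affine function $\hat t_v(\xi)$ that satisfies $\hat t_v\ge x_v$ and $\hat t_v\ge\hat t_i+\xi_i$ for $i\to v$ on the whole support. For binary $\xi$, this includes every rule that is a sum of functions of single appointments.

**Proposition 2.** *For every integer $h\ge2$, there is an instance with $k=h^2+h$ in which (5) has value at most $2h$, while every affine rule gives a bound of at least $h^2/8$.*

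**Theorem 5.** *Unless P = NP, no polynomial-time algorithm always returns a schedule within a constant factor of $\min_{x\in X}F(x)$. For some $\varepsilon>0$, none achieves the factor $(\log N)^\varepsilon$ unless NP has deterministic quasi-polynomial-time algorithms.*

**Remark 1.** The upper bound on $F^{\rm LP}$ in Theorem 1 cannot be turned into a logarithmic cost ratio in general. With fixed time limits, the value of (5) can exceed the DR optimum by a factor $\Omega(\sqrt k)$; see EC.4.1.

## 6. Conclusions

We studied DR appointment scheduling on arbitrary resource networks with a fixed order and marginal information. Treating the worst case of each terminal separately gives a polynomial-sized LP. Its worst-case error, measured by magnification of the uncertainty, is $\Theta(\log k/\log\log k)$.

Our constants are large, and we have not tested the LP computationally. Two questions remain open: whether another polynomial-time algorithm can narrow the gap to Theorem 5, and whether the guarantee can be made to depend only on the number of resources.

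# E-Companion: Proofs

## EC.1. Proof of Lemma 1

**Step 1: A threshold functional.** For a vector $p\ge0$ indexed by terminals and $t\ge0$, define

$$h_t(p)=\min\Big\{\sum_v(a_v-\alpha_v)p_v:\ 0\le\alpha\le a,\ \sum_v\alpha_v\le t\Big\}.$$

This is nondecreasing in $p$ and nonincreasing in $t$. Taking the componentwise maximum of two minimizers gives

$$h_{t+t'}(p+p')\le h_t(p)+h_{t'}(p').\tag{EC.1}$$

If all $p_v\le1$, then

$$h_t(p)=\int_0^1\Big(\sum_va_v\mathbf 1\{u\le p_v\}-t\Big)^+du.\tag{EC.2}$$

Indeed, the integrand is at most $\sum_v(a_v-\alpha_v)\mathbf 1\{u\le p_v\}$ for every feasible $\alpha$. Equality holds when $\alpha$ is filled greedily in decreasing order of $p_v$.

Let $p^+_{ve}=\mathbb P(e\in\gamma_v\setminus\tau_v)$ and $p^-_{ve}=\mathbb P(e\in\tau_v\setminus\gamma_v)$, and write $p^\pm_e$ for the corresponding vectors. By (EC.2), with $u$ replaced by $1-u$ for the minus sign, the integral in Lemma 1 is at most $h_{15B^2t}(p^\pm_e)$.

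**Step 2: Reduction to comparable weights.** Put terminal $v$ in group $i\in\mathbb Z$ if $k^i\le a_v<k^{i+1}$. Fix $u$, and let $D_i$ be the contribution of group $i$ to $D=\sum_va_v\mathbf 1\{u\le p_v\}$. If $i$ is the highest contributing group, all groups below $i-1$ contribute less than $k^i\le D_i$ in total. Hence $D\le2D_i+D_{i-1}$, and (EC.2) gives

$$h_{3t}(p)\le2\sum_ih_t(p\text{ restricted to group }i).$$

We can therefore treat each group separately, leave the other terminals on their tree paths, and then double and add the plans.

After rescaling, we may assume that all weights lie in $[1,k)$. Their total is then less than $k^2\le B^J$. It remains to construct a plan with

$$\text{cost at most }4J\,r^{\mathsf T}f\qquad\text{and}\qquad\Pi^\pm_e(t)\ge h_{5B^2t}(p^\pm_e).\tag{EC.3}$$

Steps 3–5 construct three plans for each scale $H\in\{1,B,\dots,B^{J-1}\}$.

**Step 3: Bundling.** Order the arcs so that every path visits them in increasing order. Initially, the probability mass of every path of every $\gamma_v$ is *unassigned*. Process the arcs in order. At arc $e$, repeat the following operation as long as the terminals with unassigned mass on paths through $e$ have total weight $A\ge H$.

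1. Choose one such path $\sigma_v$ for each of these terminals. Let $\omega$ be the smallest unassigned mass of the chosen paths, and assign mass $\omega$ from each.
2. Let each participating terminal $v$ act in turn as *leader*. Form the flow in which all participants follow their own paths through $e$ and then follow the rest of $\sigma_v$. Other terminals use their tree paths. Add this flow to the plan with mass $\omega a_v/A$.

Each operation exhausts a path, so the process terminates. The flows added by one operation cost exactly $\omega\sum_va_vr^{\mathsf T}\mathbf 1_{\sigma_v}$. The plan therefore costs at most $r^{\mathsf T}f$.

Let $E_e$ be the set of terminals that still have unassigned mass through $e$ just after $e$ is processed. Its weight is less than $H$. For $v\notin E_e$, all mass through $e$ was assigned at $e$ or earlier. Each such portion $\omega$ produced a flow led by $v$, with mass $\omega a_v/A$, that carries at least $A\ge H$ units on $e$. Thus the plus score of this plan is at least

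$$\tfrac12\sum_{v\notin E_e}a_vp_{ve}\qquad\text{whenever }y^\tau_e+t\le H/2.\tag{EC.4}$$

**Step 4: Moving flow that is already concentrated.** Call a node *heavy* if it is the root or its tree arc carries at least $H$ units of $y^\tau$. A tree arc $e$ has *level $H$* if $H\le y^\tau_e<BH$. Since $y^\tau$ is nondecreasing along tree paths, both ends of a level-$H$ arc are heavy.

Cut each path of $\gamma_v$ at all its heavy nodes. The *first piece* runs from $v$ to the first heavy node, and is trivial if $v$ is heavy. The others are *later pieces*.

For a level-$H$ arc $e$, a piece from $w$ to $w'$ *enters* $e$ if $e\in\tau_{w'}\setminus\tau_w$. It *skips* $e$ if $e\in\tau_w\setminus\tau_{w'}$ and the piece is not $e$ itself.

A piece that contains $e$ must equal $e$. Suppose that one unit of flow is moved from $\tau_w$ to the piece followed by $\tau_{w'}$. The flow on $e$ then changes by $+1$ if the piece enters $e$, by $-1$ if it skips $e$, and by 0 otherwise.

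Following the endpoints of successive pieces shows that

$$e\in\gamma_v\setminus\tau_v\ \Rightarrow\ \text{some piece enters }e,\qquad e\in\tau_v\setminus\gamma_v\ \Rightarrow\ \text{some piece skips }e.\tag{EC.5}$$

For each terminal $v$, each of its paths with probability $\omega$, and each later piece $\sigma$ of that path from $w$ to $w'$, add the flow

$$y^\tau+H(\mathbf 1_\sigma+\mathbf 1_{\tau_{w'}}-\mathbf 1_{\tau_w})$$

with mass $\omega a_v/H$. It is nonnegative because $w$ is heavy. The cost of this plan is the part of $r^{\mathsf T}f$ due to later pieces.

Let $\hat p^{\,+}_{ve}$ and $\hat p^{\,-}_{ve}$ be the probabilities that some later piece of $\gamma_v$ enters or skips $e$, respectively. On level-$H$ arcs, the scores of this plan are at least

$$\tfrac12\sum_va_v\hat p^{\,\pm}_{ve}=\tfrac12h_0(\hat p^{\,\pm}_e)\qquad\text{whenever }t\le H/2.\tag{EC.6}$$

**Step 5: Synchronizing first pieces.** The level-$H$ arcs on any tree path are consecutive. Call the tail of the last one a *top*. The *block* of a top is the set of nodes whose tree paths contain it. Blocks are disjoint. The *arcs of a block* are the level-$H$ arcs whose tails lie in it, so every level-$H$ arc belongs to one block.

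A *leaf* of a block is a heavy node in it that has no heavy child in the tree. The subtrees of distinct leaves are disjoint and each has terminal weight at least $H$. The block has weight less than $BH$, so it has at most $B-1$ leaves. Assign each heavy node $w$ of the block to one leaf $l$ with $w\in\tau_l$.

For this block, classify a first piece from $v$ to $w$ as follows.

- It has class $l$ if $w$ is in the block, $w\notin\tau_v$, and $w$ is assigned to $l$.
- It has class $0$ if $v$ is in the block and either $w\in\tau_v$ or $w$ is outside the block.

There are at most $B$ classes. They contain every first piece that enters or skips an arc of the block. With respect to the arcs of the block, each class has two properties.

(i) No arc is entered by one piece of the class and skipped by another.

(ii) For fixed $v$, the sets of arcs entered or skipped by its pieces in the class are nested.

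A class-0 piece enters no arc of the block and skips an initial segment of the block's arcs on $\tau_v$. This gives both properties for class 0.

For class $l$, the endpoint $w$ lies on $\tau_l$ strictly before $\tau_l$ meets $\tau_v$. The skipped arcs are those in $\tau_v\setminus\tau_l$. They lie off $\tau_l$ and do not depend on $w$. The entered arcs are those in $\tau_w\setminus\tau_v$. They lie on $\tau_l$ and are nested as $w$ varies. This gives both properties for class $l$.

Now fix a class. For each $v$, list its pieces in the class from the largest set in (ii) to the smallest. Place them consecutively on $[0,1]$, starting at 0, with lengths equal to their probabilities. For $u\in[0,1]$, route each terminal along its piece at $u$ and then along the tree. If it has no piece at $u$, use its tree path. Add these flows to the plan according to Lebesgue measure in $u$.

Let $\pi_{ve}$ be the probability that the first piece of $\gamma_v$ is in this class and enters or skips $e$. By (i) and (ii), the change of flow on an arc $e$ of the block is $\pm\sum_va_v\mathbf 1\{u\le\pi_{ve}\}$, with a fixed sign. By (EC.2), the class contributes $h_t(\pi_e)$ to the score of that sign.

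Do this for all classes of all blocks. A first piece is used at most twice, once for the block of each endpoint. The cost is therefore at most twice the part of $r^{\mathsf T}f$ due to first pieces.

**Step 6: Combining the plans.** For every scale, take twice the plan of Step 3, twice the plan of Step 4, and the plan of Step 5. The total cost is at most $4J\,r^{\mathsf T}f$. Fix $e$ and $t$.

*Case 1: $e$ has some level $H$ and $t\le H/2$.* By (EC.5), $p^\pm_e$ is at most $\hat p^{\,\pm}_e$ plus the sum of at most $B$ class vectors $\pi_e$ of the same sign. By (EC.1), (EC.6), and Step 5,

$$h_{Bt}(p^\pm_e)\le h_0(\hat p^{\,\pm}_e)+\sum_{\text{these classes}}h_t(\pi_e)\le\Pi^\pm_e(t).$$

*Case 2: otherwise.* Then $y^\tau_e\le2Bt$. The terminals with $p^-_{ve}>0$ have total weight at most $y^\tau_e$, so $h_{5B^2t}(p^-_e)=0$.

For the plus sign, let $H'$ be the smallest member of $\{1,B,B^2,\dots\}$ with $H'\ge2(y^\tau_e+t)$. Since $2(y^\tau_e+t)\le5Bt$, either $H'=1$ or $H'<5B^2t$. If $H'\ge B^J$, then $5B^2t$ exceeds the total weight and $h_{5B^2t}(p^+_e)=0$.

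Otherwise, apply (EC.4) at scale $H'$. The set $E_e$ is empty if $H'=1$, and in all cases it has weight at most $5B^2t$. Hence

$$\Pi^+_e(t)\ge\sum_{v\notin E_e}a_vp_{ve}\ge h_{5B^2t}(p^+_e).$$

This proves (EC.3). $\square$

## EC.2. Proof of Theorem 3

Fix $B$, and put $\beta=15B^2$, $\kappa=8J$, and $g(\lambda)=V(\lambda)-\bar\ell^{\mathsf T}f$. The function $g$ is convex. Jensen's inequality and $f\in Y$ give $g(\lambda)\ge g(0)\ge0$. Hence $g$ is nondecreasing on $[0,\infty)$.

Fix $\lambda>0$, and let $z=\bar\ell+\lambda(\ell-\bar\ell)$ follow an optimal coupling. Computing $V(\lambda)$ is a finite LP. Its dual gives functions $\varphi_e$ such that

$$\sum_e\varphi_e(z'_e)\ge\Psi(z')\tag{EC.7}$$

on the product of the marginal supports of $z$, with equality at $z'=z$ almost surely.

Fix a realization $z$. Let $L_w$ be the longest distance from $w$ to the root, and let $\tau$ be a longest-path tree. For $e=(w,w')$, set $r_e=L_w-L_{w'}-z_e$. Then $r\ge0$, $r$ vanishes on $\tau$, and

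$$r^{\mathsf T}y=\Psi(z)-z^{\mathsf T}y\qquad\text{for all }y\in Y.\tag{EC.8}$$

Define

$$\Gamma_e(\delta)=\max_{z'_e}\big\{(z'_e-z_e)(y^\tau_e+\delta)-\varphi_e(z'_e)+\varphi_e(z_e)\big\},$$

where $z'_e$ ranges over the marginal support. The choice $z'_e=z_e$ shows that $\Gamma_e\ge0$. By (EC.7) and (EC.8),

$$\sum_e\Gamma_e(y_e-y^\tau_e)\le r^{\mathsf T}y\qquad\text{for all }y\in Y.\tag{EC.9}$$

Taking $y=y^\tau$ gives $\Gamma_e(0)=0$.

Each $\Gamma_e$ is convex and piecewise linear with minimum 0 at the origin. It is therefore a nonnegative combination of functions $(\pm\delta-t)^+$ with $t\ge0$. Replacing every $t$ by $\beta t$ produces $\beta\Gamma_e(\delta/\beta)$. Integrating (EC.9) against the plan of Lemma 1 now gives

$$\sum_e\int_0^1\beta\,\Gamma_e\Big(\frac{Z_e(u)-y^\tau_e}{\beta}\Big)du\le\kappa\,r^{\mathsf T}f.\tag{EC.10}$$

In the definition of $\Gamma_e$, choose $z'_e=\bar\ell_e+\lambda\eta_{\ell_e}(u)$. The integrand in (EC.10) is then at least

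$$(z'_e-z_e)\big(Z_e(u)-y^\tau_e\big)+\beta\big[(z'_e-z_e)y^\tau_e-\varphi_e(z'_e)+\varphi_e(z_e)\big].$$

We average over $u$ and, independently, over $z$. The tree depends only on $z$, and $z'_e$ has the same distribution as $z_e$. Put $S=\mathbb E[(z-\bar\ell)^{\mathsf T}y^\tau]$.

Since $\sum_e\int_0^1\eta_{\ell_e}Z_e\,du=\Delta(\gamma)$, the first terms sum to $\lambda\Delta(\gamma)+S$ on average. The brackets sum to $-S$ on average. By (EC.8), $\mathbb E[r^{\mathsf T}f]=g(\lambda)$. Therefore

$$\lambda\Delta(\gamma)\le(\beta-1)S+\kappa g(\lambda).$$

The same coupling and flows are available at magnification $2\lambda$, so

$$V(2\lambda)\ge\mathbb E\big[(2z-\bar\ell)^{\mathsf T}y^\tau\big]=V(\lambda)+S.$$

It follows that

$$\lambda\Delta(\gamma)\le\beta\big(g(2\lambda)-g(\lambda)\big)+\kappa g(\lambda)\le\max\{\beta,\kappa\}\,g(2\lambda).$$

Replacing $2\lambda$ by $\lambda$ and optimizing over $B$ proves the inequality.

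For a single server, the sets of random arcs on the paths from a given terminal are nested. We can thus generate all $\gamma_v$ from one uniform variable $U$, so that a random arc $e$ lies in $\gamma_v$ exactly when $U\le p_{ve}$. Under the coupling $\ell_e=\bar\ell_e+\eta_{\ell_e}(U)$, these paths have expected weighted magnified length $\bar\ell^{\mathsf T}f+\lambda\Delta(\gamma)$. $\square$

## EC.3. Proofs of the LP Guarantees

*Proof of Proposition 1.* For fixed $x$ and $z$ in (5), the optimal $t^v_v$ is $t_v(x,z^v)$. This is the maximum expected length, under $z^v$, of a random path from $v$ to the root. The objective is therefore a maximum, over a compact convex set of marginals and routings, of a function that is linear in them and convex in $z$. By the minimax theorem (Sion 1958), we may minimize over $z$ first. That minimization separates over pairs $(v,i)$, and (6) gives the formula. $\square$

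*Proof of Theorem 1.* Inequality (4) gives $F\le F^{\rm LP}$. Choose marginals and a routing that attain the maximum in Proposition 1. Theorem 3 gives $V(C(k))\ge\bar\ell^{\mathsf T}f+\Delta(\gamma)$. Any coupling of the $\xi_i$ extends to a coupling of the pairs $(q_i,s_i)$, and magnification preserves $\mathbb E\xi$. Hence $F_{C(k)}(x)\ge F^{\rm LP}(x)$. For a single server, the same argument applies with 1 in place of $C(k)$. $\square$

*Proof of Corollary 1.* By Theorem 1, it suffices to show that $\inf F_\lambda\le\lambda\inf F$ for $\lambda\ge1$.

In case (a), $Q$ is nondecreasing in $\xi$ and positively homogeneous in $(x,\xi)$. Since $\xi^\lambda\le\lambda\xi$, we get $F_\lambda(\lambda x)\le\lambda F(x)$.

In case (b), let $x'=x^0+\lambda(x-x^0)\in X$. Induction in (1) gives $t_v(x',\xi^\lambda)-x^0_v=\lambda(t_v(x,\xi)-x^0_v)$. With $Q_0=Q(x^0,\bar\xi)$, we obtain $F_\lambda(x')=Q_0+\lambda(F(x)-Q_0)\le\lambda F(x)$. $\square$

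*Proof of Corollary 2.* Let $m_v=\max_{\mathbb P'}\mathbb E_{\mathbb P'}t_v(x,\xi)$. Apply (4) and Proposition 1 to each event separately. This gives a routing with $\sum_va_vm_v\le\bar\ell^{\mathsf T}f+\Delta(\gamma)$ for all weights $a\ge0$. By Theorem 3,

$$\max_{\mathbb P}\sum_va_v\big(\mathbb E_{\mathbb P}t_v(x,\xi^{C(k)})-m_v\big)\ge0$$

for every $a$ in the unit simplex. The expression is bilinear in $a$ and $\mathbb P$, so the minimax theorem gives one coupling that works for all $a$. $\square$

*Proof of Theorem 2.* The first inequality follows from $\mathcal F^{(K)}\subseteq\mathcal F$. For the second, put $\chi=d+1$. Each appointment has at most $d$ immediate predecessors. We can therefore color the appointments greedily with $\chi$ colors so that consecutive appointments on a resource have different colors.

Fix optimal marginals and an optimal routing in Proposition 1, and let $\sigma_i=\mathbb P_i(q_i=0)$. For each color $j$, modify the marginals by setting the no-show probability of $i$ to $\chi\sigma_i$ if $i$ has color $j$, and to 0 otherwise. Keep the conditional distributions given $q_i$.

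These marginals average to the original ones. Under any coupling for color $j$, no two consecutive appointments are absent. A uniform mixture of such couplings therefore belongs to $\mathcal F^{(2)}\subseteq\mathcal F^{(K)}$.

Let $\Delta_j$ be the value of $\Delta(\gamma)$ for color $j$. We claim that the average of the $\Delta_j$ is at least $\Delta(\gamma)/(2\chi)$. Fix an appointment and write its effective duration as $qW$, where $W$ is independent of $q$ and has the law of the duration given attendance. The variable $q(W-\mathbb EW)$ is below $W-\mathbb EW$ in convex order, so

$$I_{qW}\le\mathbb EW\cdot I_q+I_W,\qquad I_q(p)=\min\{p\sigma,(1-p)(1-\sigma)\}.$$

For the appointment's own color, let $q'$ be the modified indicator. Convex order and $\chi\sigma\le1/2$ give $I_{q'W}\ge\mathbb EW\cdot I_{q'}\ge\frac12\mathbb EW\cdot I_q$. Every other color contributes $I_W$. Averaging over colors proves the claim.

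Now magnify about the overall mean $\bar\ell$. If $\bar\ell^j$ is the mean for color $j$, the magnified lengths are $\bar\ell+\lambda(\bar\ell^j-\bar\ell)+\lambda(\ell-\bar\ell^j)$. Theorem 3, applied to shifted marginals, gives a coupling for color $j$ with

$$\mathbb E\Psi\ge\big(\bar\ell+\lambda(\bar\ell^j-\bar\ell)\big)^{\mathsf T}f+\lambda\Delta_j/C(k).$$

Average over $j$ and take $\lambda=2\chi C(k)$. The result is at least $\bar\ell^{\mathsf T}f+\Delta(\gamma)$, as required. For a single server, $\chi=2$ and $C(k)$ is replaced by 1. $\square$

## EC.4. Proofs of the Lower Bounds

All constructions start from an acyclic precedence graph. Each precedence pair is served by its own zero-cost resource, and waiting costs are zero. Certain zero-duration appointments $v$, called *targets*, have an additional private resource. This resource has time limit $T_v$ and costs $c^{\rm u}=\theta\rho_v$ and $c^{\rm o}=(1-\theta)\rho_v$. Then

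$$Q=\sum_v\rho_v\big[\theta T_v+(t_v-T_v)^+\big].\tag{EC.11}$$

There is one terminal per target, and idleness and session costs coincide. All other appointments have duration 1 when they attend. Zero arrival times minimize every $t_v$. With these arrival times, $t_v$ is the largest number of attending unit appointments on a chain leading to $v$.

### EC.4.1. Proof of Theorem 4 and Remark 1

Take targets $1,\dots,k$ with $\rho_v=1$ and $\theta=1/2$. Let $H_j=2^{R+j}$ for $j=1,\dots,R$.

A level-$j$ appointment is a tuple $(A_1,\dots,A_{j-1};P)$ of disjoint sets of targets with $|A_i|=H_i-1$ and $|P|=H_j$. For each $v\in P$, it precedes its *$v$-successor*. This is $(A_1,\dots,A_{j-2};A_{j-1}\cup\{v\})$ if $j\ge2$, and the target $v$ if $j=1$.

If there are $n_j$ level-$j$ appointments, each attends with probability $p_j=k/(H_jn_j)$. By symmetry, exactly $1/p_j$ of them have a given target in $P$.

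*The LP schedule.* For target $v$, choose a uniform level-$R$ appointment with $v\in P$ and follow $v$-successors. At level $j$, this chain is uniform among the $1/p_j$ appointments with $v\in P$. In Proposition 1, each of them contributes $p_j^2+p_j(1-p_j)=p_j$, so the chain contributes $R$ in total. Alternatively, the terminal can use its root arc, of length $T_v$. Hence

$$F^{\rm LP}(x)\ge\sum_v\big(\max\{T_v,R\}-T_v/2\big)\ge kR/2.$$

The value $kR/2$ is attained by zero arrival times, $T_v=R$, and planning durations equal to the largest possible durations. Every optimal LP schedule therefore has $T_v=R$ for all $v$. By (EC.11), it costs at least $kR/2$.

*The true optimum.* Take $x=0$ and $r=\lceil2\log_2R\rceil$. In a given scenario, let $E$ be the union of the sets $A_i$ with $i\le j-r$, over all $j$ and all attending level-$j$ appointments.

Suppose that $v\notin E$ and $t_v>r$. Some chain to $v$ contains attending appointments $w$ and $w'$ at levels $j$ and $i\le j-r$. In terms of the sets of $w$, we have $w'=(A_1,\dots,A_{i-1};A_i\cup\{v'\})$ for some $v'$. All targets reachable from $w'$ lie in $A_1\cup\dots\cup A_i\cup\{v'\}\subseteq E\cup\{v'\}$. So $v$ is the only target outside $E$ that is reachable from $w'$.

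The number of targets with $t_v>r$ is thus at most $|E|$ plus the number of attending unit appointments. Under any coupling, its expectation is at most

$$\sum_{j=1}^R\frac k{H_j}\big(2^{1-r}H_j+1\big)\le\frac{3k}R.$$

Since $t_v\le R$, we conclude that $F(0)\le kr+3k\le k(2\log_2R+4)$. $\square$

For Remark 1, use two levels with $H_1=h$, $H_2=h^2$, and $k=2h^2$. Fix $T_v=1$ and $\theta=0$. The same routing gives an LP value of at least $k$. At zero arrival times, the cost is the number of targets with $t_v=2$. The same count with $r=1$, in which $w'$ must have level 1, bounds its expectation by $kH_1/H_2+k/H_1=4h$.

### EC.4.2. Proof of Proposition 2

Take $h^2$ groups of $h$ unit appointments, each attending with probability $h^{-2}$. Every group precedes its own *local* target. All local targets precede each of $h$ *global* targets. Let $\rho_v=\theta=1$.

In (5), take $x=0$. For a local target, use planning duration 0 within its group and 1 for the other unit appointments. This costs $1/h$. For a global target, use planning duration 1 for all unit appointments. This costs 1. The total is $2h$.

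Now consider an affine rule. The expectation of each $\hat t_v$ is the same under all couplings, and the resulting bound is at least $\sum_v\mathbb E\hat t_v$ over the targets. For a local target $v$, let $\alpha_v\ge0$ be the minimum of $\hat t_v$ over scenarios in which nobody in its group attends. Such scenarios have probability at least $1-1/h\ge1/2$, so $\mathbb E\hat t_v\ge\alpha_v/2$. If at least half of the local targets have $\alpha_v\ge1/2$, the bound is at least $h^2/8$.

Otherwise, at least half have $\alpha_v<1/2$. Feasibility forces the coefficient in $\hat t_v$ of each member of the group to be at least $1-\alpha_v$. For these targets, $\hat t_v\ge h/2$ whenever the whole group attends. Consider the coupling in which exactly one uniformly chosen group attends. Every global target then has expected rule value at least $h/4$, so the bound is at least $h^2/4$. $\square$

### EC.4.3. Proof of Theorem 5

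We use two published results.

- For some $\psi>0$, it is NP-hard to distinguish 3-colorable graphs (YES) from graphs in which every 3-coloring leaves at least a $\psi$ fraction of the edges monochromatic (NO) (Petrank 1994).
- If a two-prover game has bounded answer sets and value at most a constant below 1, its $L$-fold parallel repetition has value $2^{-\Omega(L)}$ (Raz 1998).

**Step 1: A set system.** Let $R$ be a large perfect cube and $\delta=R^{-2}$. Draw a uniform $L$-tuple $e$ of edges, and form a tuple $u$ by choosing a uniform endpoint of each edge. A label of $e$ properly colors each of its edges, so there are $6^L$ labels. A label of $u$ colors each coordinate. Write $\sigma|_u$ for the restriction of a label $\sigma$ of $e$.

In the NO case, the one-coordinate agreement game has value at most $1-\psi/2$. For some $L=O(\log R)$, every labeling of the tuples therefore agrees on $(e,u)$ with probability at most $\delta$. Let $s$ be the number of edge tuples.

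Define a probability space $\Omega$ of elements $(u,e_1,e_2,\phi)$. Here $u$ is drawn as above, and $e_1,e_2$ are independent draws of $e$ given $u$. The map $\phi$ is an independent uniform function from the labels of $u$ to $\{1,2\}$. For each tuple $e$ and label $\sigma$, define

$$S(e,\sigma)=\{(u,e_1,e_2,\phi):\ e_i=e\text{ and }\phi(\sigma|_u)=i\text{ for some }i\in\{1,2\}\}.$$

There are $s6^L$ indexed sets. Each has measure $1/s$, and together they cover $\Omega$.

In the YES case, take a proper coloring and permute its colors uniformly and independently in each coordinate. The induced labels $\sigma_e$ are uniform, and the sets $S(e,\sigma_e)$ partition $\Omega$. So there is a random partition that contains each set with probability $6^{-L}$.

In the NO case, we claim that any $\alpha s$ sets whose union has measure $g$ satisfy

$$\alpha\ge g\qquad\text{and}\qquad\alpha\ge g+g^2/4-\delta.\tag{EC.12}$$

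The first inequality is the union bound. For the second, let $\Lambda(e)$ be the list of labels selected for $e$, so that $\mathbb E|\Lambda(e)|=\alpha$. If the restrictions of $\Lambda(e_1)$ and $\Lambda(e_2)$ to $u$ are disjoint, the element is uncovered with conditional probability at least $2^{-|\Lambda(e_1)|-|\Lambda(e_2)|}$.

If the restrictions intersect, independent uniform labels from the two lists agree on $u$ with at least that probability. The overall probability of such agreement is at most $\delta$. To see this, label each $e$ from its own list, and label each $u$ from the list of a random $e_2$ given $u$.

By conditional independence and Jensen's inequality,

$$1-g\ge\big(\mathbb E\,2^{-|\Lambda(e)|}\big)^2-\delta.$$

For integers $j\ge0$, we have $2^{-j}\ge1-j/2$. If $\alpha\le2$, this gives $g\le\alpha-\alpha^2/4+\delta$, and (EC.12) follows from $\alpha\ge g$. If $\alpha>2$, the claim is immediate.

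**Step 2: The network.** For $1\le j\le R$, create a unit appointment for each sequence $(S_1,\dots,S_j)$ of indexed sets. It attends with probability $6^{-Lj}$ and precedes its one-step extensions. The expected number of attending appointments of length $j$ is $s^j$.

Create a target for each $\omega\in\Omega^R$, with $\rho_\omega$ equal to its product probability. It follows every $(S_1,\dots,S_R)$ with $\omega_i\in S_i$ for all $i$. Put $\theta=R^{-1/3}$.

In the YES case, draw $R$ independent random partitions as in Step 1. Let $(S_1,\dots,S_j)$ attend exactly when each $S_i$ belongs to the $i$th partition. This coupling has the right marginals and gives $t_\omega\ge R$ for all targets.

**Step 3: The NO case.** Set the arrival times to zero, fix an attendance pattern $q$, and draw $\omega$ from $\Omega^R$.

For a sequence $w$ of length $j$, consider its continuations with $\omega_i\in S_i$ for all $i>j$. Let $W_w$ be the largest number of attending proper extensions of $w$ along such a continuation. It depends only on $\omega_{j+1},\dots,\omega_R$. For integers $t\ge1$, put

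$$g_w(t)=\mathbb P(W_w\ge t),\qquad\alpha_w(t)=\frac1s\sum_S\mathbb P(W_{wS}+q_{wS}\ge t),\qquad\Phi_w=\sum_{t\ge1}t\,\mathbb P(W_w+q_w\ge t).$$

For $j<R$, we have $W_w\ge t$ exactly when $\omega_{j+1}$ is covered by the sets $S$ with $W_{wS}+q_{wS}\ge t$. This family is independent of $\omega_{j+1}$. By conditioning and Jensen's inequality, the pair $\alpha_w(t),g_w(t)$ satisfies (EC.12).

If $q_w=0$, then $\Phi_w\le\sum_tt\,\alpha_w(t)=s^{-1}\sum_S\Phi_{wS}$. If $q_w=1$, we use $g-tg^2/4\le1/t$ to obtain

$$\Phi_w=1+\sum_{t=1}^R(t+1)g_w(t)\le1+\sum_{t=1}^R\Big(t\alpha_w(t)+t\delta+\frac1t\Big)\le\frac1s\sum_S\Phi_{wS}+3+\ln R.$$

At length $R$, we have $\Phi_w=q_w$. For the empty sequence, $q_\emptyset=0$ and $W_\emptyset=t_\omega$. Unrolling the recursion gives

$$\tfrac12\sum_\omega\rho_\omega t_\omega^2\le\Phi_\emptyset\le(3+\ln R)\sum_ws^{-|w|}q_w.$$

The last sum has expectation $R$. Under every coupling, therefore,

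$$\mathbb E\sum_\omega\rho_\omega t_\omega^2\le M:=2R(3+\ln R).$$

Now use $(t-T)^+\le t^2/(4T)$ in (EC.11), with the common time limit $T=\frac12\sqrt{M/\theta}$. The optimal cost is at most $\sqrt{\theta M}$.

**Step 4: Deciding from a schedule.** Let $\bar T=\sum_\omega\rho_\omega T_\omega$. In the YES case, the optimum is at most $\theta R$, and a schedule with $\bar T\le R/2$ costs at least $R/2$. In the NO case, a schedule with $\bar T>R/2$ costs at least $\theta R/2$. The respective ratios to the optimum are at least

$$\frac{R^{1/3}}2\qquad\text{and}\qquad\frac{R^{1/3}}{\sqrt{8(3+\ln R)}}.$$

Both exceed $R^{1/4}$ for large $R$. An $R^{1/4}$-approximate schedule thus has $\bar T>R/2$ exactly in the YES case.

For a graph of size $n_0$, the construction has size and running time $\exp\big(O(R(L\log n_0+3^L))\big)$, where $3^L=R^{O(1)}$. This is polynomial for fixed $R$, which proves the first statement. For $R=\Theta(\log n_0)$, it is quasi-polynomial and $\log N\le R^{O(1)}$, which proves the second. $\square$
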